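# A Short Proof of the Risk Bound for Kernel Mean Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the guarantee of Huang, Smola, Gretton, Borgwardt and Schölkopf that, under covariate shift, a reweighted training loss is uniformly close to the expected loss on the test inputs. It applies to weights chosen without the labels, and to losses which, like their conditional means, have bounded norm in a feature space (with bounded features for the losses). We give a self-contained proof with a smaller constant. It uses only the steps of Hoeffding's proof for real random variables, with $\cosh\sqrt v$ as the convex function. McDiarmid's inequality, symmetrization and the separate estimate of an expected deviation are all removed.

## 1 Introduction

Suppose we observe training pairs $(x_1,y_1),\dots,(x_m,y_m)$ drawn independently from $\Pr$, and test inputs $x'_1,\dots,x'_{m'}$ drawn independently from a different distribution $\Pr'$. Kernel mean matching (KMM) [4] chooses weights $\beta_i$ that bring the feature space mean of the training inputs within some distance $\epsilon$ of that of the test inputs.

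The analysis in [4] culminates in its Corollary 8, which we take as the main theorem. Assume that the weights do not use the labels, that the losses and their conditional means have feature space norm at most $C$, and that the features of the losses have norm at most $R$. Put $M=m^2/\|\beta\|_2^2$. The estimates of [4] show that, with probability at least $1-\delta$, the reweighted training loss is uniformly within

$$\Big(2+\sqrt{2\log(1/\delta)}\Big)\frac{CR}{\sqrt M}+C\epsilon \tag{1}$$

of the expected loss on the test inputs. Under the same assumptions we prove the bound

$$\sqrt{2\log(2/\delta)}\,\frac{CR}{\sqrt M}+C\epsilon. \tag{2}$$

Since $\sqrt{2\log 2}<2$, the bound (2) implies (1) for every $\delta\in(0,1)$.

The difficulty lies in a dimension-free tail bound for a sum of random vectors. We know of three earlier approaches.

1. The proof in [4] applies McDiarmid's inequality [8] to a supremum over losses. It then controls the mean of the supremum by symmetrization and a Rademacher average.

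2. The simplest route to (1) that we know applies McDiarmid's inequality to the norm of the sum, and bounds the mean of that norm by a second moment calculation. See [1, Appendix B.2], [13, Proposition A.1], and Lemma 4 of [4]. The tail estimate is then contained in McDiarmid's theorem, whose proof requires a Doob martingale in addition to Hoeffding's argument.

3. Pinelis [10] bounds Hilbert space martingales by differentiating the hyperbolic cosine of the norm; see also [7]. His Theorem 3.5 is stated in terms of bounds on the *centered* increments. Centering can double these bounds, so a direct application doubles the first term of (2) and does not give (1) for small $\delta$.

We keep the potential $\cosh\|\cdot\|$ of [10], but bound it by a chord, as Hoeffding [3] bounded the exponential. The chord is taken before the increment is centered, and so no factor of two is lost.

Reductions of this kind have precedents. Dimension reduction for martingales goes back to Kallenberg and Sztencel [6]. Orabona and Pál [9] reduce online learning in Hilbert space to one dimension for potentials $F$ with $vF''(v)\ge F'(v)$. This condition is convexity of $F(\sqrt{\cdot})$, the property we use. Juškevičius and Šileikis [5] recently rederived Pinelis' inequality. We have seen only part of their preprint, and we claim no priority for the centered case of our argument.

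**Key Assumption 1:** The conditional law of the label is the same for training and test data, that is, $\Pr(y|x)=\Pr'(y|x)$.

Throughout, Hilbert spaces are real, random vectors are strongly measurable, and $\delta\in(0,1)$.

## 2 Sample Reweighting

Write $X,Y$ for the training inputs and labels, and $X',Y'$ for their test counterparts. For a loss $l(x,y,\theta)$ and weights $\beta\in\mathbb R^m$, we wish to compare

$$R_\beta(\theta):=\frac1m\sum_{i=1}^m\beta_i\,l(x_i,y_i,\theta)
\qquad\text{and}\qquad
R'(\theta):=\mathbf E_{Y'|X'}\Big[\frac1{m'}\sum_{j=1}^{m'}l(x'_j,y'_j,\theta)\Big].$$

Let $l(x,\theta):=\mathbf E_{y|x}\,l(x,y,\theta)$. By Key Assumption 1, this function is the same under both distributions. Hence

$$R'(\theta)=\frac1{m'}\sum_{j=1}^{m'}l(x'_j,\theta). \tag{3}$$

## 3 Distribution Matching

### 3.1 Matching at the population level

Let $\Phi:\mathcal X\to\mathcal F$ be a feature map into a Hilbert space, and let $\mu(\Pr):=\mathbf E_{x\sim\Pr}\Phi(x)$. The two results below are Theorem 1 and Lemma 2 of [4]. They motivate KMM, but the risk bound does not depend on them. We include the standard density argument (compare [2, 11]) for completeness, and do not claim to have simplified it further.

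**Theorem 1** *Let $\mathcal X$ be a compact metric space and $\Phi(x)=k(x,\cdot)$. Suppose $k$ is universal [12], that is, $k$ is continuous and its reproducing kernel Hilbert space $\mathcal F$ is uniformly dense in $C(\mathcal X)$. Then $\mu$ is a bijection from the Borel probability measures onto its image.*

**Proof** Let $A$ be closed and nonempty. Choose $f_n\in\mathcal F$ uniformly within $1/n$ of $\max(0,1-n\,d(x,A))$. Then $|f_n|\le2$ and $f_n\to1_A$ pointwise, so

$$\Pr(A)=\lim_n\mathbf E_{\Pr}f_n=\lim_n\langle f_n,\mu(\Pr)\rangle .$$

Thus $\mu(\Pr)$ determines $\Pr$ on the closed sets. These are stable under intersection and generate the Borel sets, so it determines $\Pr$. ∎

**Lemma 2** *In the setting of Theorem 1, let $\Pr'$ be absolutely continuous with respect to $\Pr$ on $\mathcal X$. Minimizing $\|\mu(\Pr')-\mathbf E_{\Pr}[\beta(x)\Phi(x)]\|$ over $\beta\ge0$ with $\mathbf E_{\Pr}\beta=1$ is a convex problem. Its solution is $d\Pr'/d\Pr$, up to $\Pr$-null sets.*

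**Proof** The objective is the norm of an affine map, and the feasible set is convex. The density is feasible and has value zero. Every minimizer therefore has value zero, and Theorem 1 gives $\beta\Pr=\Pr'$. ∎

### 3.2 Concentration of means in feature space

The next lemma is the central step of the proof. It replaces a random vector in a ball by a scalar that takes two values.

**Lemma 3** *Let $Z$ be a random vector in a Hilbert space with $\|Z\|\le r$. For every fixed vector $w$,*

$$\mathbf E\cosh\|w+Z\|\le e^{r^2/2}\cosh\|w+\mathbf EZ\|.$$

**Proof** We may assume that $r>0$ and that the space is nonzero. Write $w=tu$ with $t\ge0$ and $\|u\|=1$. Put $p:=\frac12(1+\langle u,Z\rangle/r)\in[0,1]$. Then

$$\|w+Z\|^2\le t^2+2t\langle u,Z\rangle+r^2=p\,(t+r)^2+(1-p)(t-r)^2 .$$

The function $\cosh\sqrt v=\sum_{n\ge0}v^n/(2n)!$ is increasing and convex on $[0,\infty)$. Apply it to this inequality and take expectations. With $q:=\mathbf Ep$ and $h(v):=\log\big(qe^v+(1-q)e^{-v}\big)$, we get

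$$\mathbf E\cosh\|w+Z\|\le q\cosh(t+r)+(1-q)\cosh(t-r)=\tfrac12e^{t+h(r)}+\tfrac12e^{-t+h(-r)}. \tag{4}$$

Let $a:=\langle u,\mathbf EZ\rangle$. We have $h(0)=0$, $h'(0)=2q-1=a/r$ and $h''=1-(h')^2\le1$. Hence $h(\pm r)\le\pm a+r^2/2$, and (4) is at most $e^{r^2/2}\cosh(t+a)$. Finally, $|t+a|=|\langle u,w+\mathbf EZ\rangle|\le\|w+\mathbf EZ\|$. ∎

**Theorem 4** *Let $Z_1,\dots,Z_n$ be independent random vectors in a Hilbert space with $\|Z_i\|\le r_i$, and let $\sigma^2:=\sum_ir_i^2$. With probability at least $1-\delta$,*

$$\Big\|\sum_{i=1}^n(Z_i-\mathbf EZ_i)\Big\|\le\sigma\sqrt{2\log(2/\delta)} .$$

**Proof** The case $\sigma=0$ is trivial. Otherwise let $S_k:=\sum_{i\le k}(Z_i-\mathbf EZ_i)$ and $\lambda>0$. Condition on $Z_1,\dots,Z_{k-1}$, and apply Lemma 3 to $\lambda Z_k$ with $w=\lambda(S_{k-1}-\mathbf EZ_k)$. This gives

$$\mathbf E\cosh\|\lambda S_k\|\le e^{\lambda^2r_k^2/2}\,\mathbf E\cosh\|\lambda S_{k-1}\| .$$

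Since $S_0=0$, we obtain $\mathbf E\cosh\|\lambda S_n\|\le e^{\lambda^2\sigma^2/2}$. For $s>0$, Markov's inequality with $\lambda=s/\sigma^2$ yields

$$\Pr\{\|S_n\|>s\}\le\frac{e^{\lambda^2\sigma^2/2}}{\cosh\lambda s}\le2e^{-s^2/(2\sigma^2)} .$$

Take $s=\sigma\sqrt{2\log(2/\delta)}$. ∎

### 3.3 Matching at the sample level

The empirical form of KMM minimizes the norm of

$$D(\beta):=\frac1m\sum_{i=1}^m\beta_i\Phi(x_i)-\frac1{m'}\sum_{j=1}^{m'}\Phi(x'_j),$$

subject to box constraints and an approximate normalization. The resulting weights depend only on $X$ and $X'$. Theorem 4 also shows how small this norm is at the true density ratio.

**Lemma 5** *Suppose $\Pr'=\beta(x)\Pr$ with $0\le\beta(x)\le B$, and $\|\Phi(x)\|\le R$. Let $X$ and $X'$ be independent iid samples from $\Pr$ and $\Pr'$. With probability at least $1-\delta$,*

$$\big\|D\big(\beta(x_1),\dots,\beta(x_m)\big)\big\|\le R\sqrt{2\big(B^2/m+1/m'\big)\log(2/\delta)} .$$

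**Proof** Apply Theorem 4 to the vectors $\beta(x_i)\Phi(x_i)/m$ and $-\Phi(x'_j)/m'$. Their means sum to zero, and their norms are at most $BR/m$ and $R/m'$ respectively. ∎

This sharpens Lemma 4 of [4]. The same inequality is stated by Yu and Szepesvári [14, (10)], who refer to [10] for it.

## 4 Risk Estimates

As in [4], we work conditionally on $X$ and $X'$. The labels $y_i\sim\Pr(y|x_i)$ are then independent. The weights may be any real numbers determined by $X$ and $X'$. Recall that $1/M=\|\beta\|_2^2/m^2$, and let $\mathcal G$ be a class of losses $l(\cdot,\cdot,\theta)$.

**Key Assumption 2:** There is a map $\Psi$ from $\mathcal X\times\mathcal Y$ into a Hilbert space, with $\|\Psi(x,y)\|\le R$, such that every loss in $\mathcal G$ satisfies

$$l(x,\theta)=\langle\Phi(x),\Theta_\theta\rangle,\qquad l(x,y,\theta)=\langle\Psi(x,y),\Lambda_\theta\rangle,\qquad\|\Theta_\theta\|,\ \|\Lambda_\theta\|\le C .$$

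This collects the representation hypotheses of Lemmas 6 and 7 in [4], where both feature maps are written $\Phi$. We bound the bias first, as in [4], and then the label noise.

**Lemma 6** *Under Key Assumptions 1 and 2, if $\|D(\beta)\|\le\epsilon$, then*

$$\sup_{\mathcal G}\big|\mathbf E_{Y|X}R_\beta(\theta)-R'(\theta)\big|\le C\epsilon .$$

**Proof** By (3), the difference equals $\langle D(\beta),\Theta_\theta\rangle$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 7** *Under Key Assumption 2, with probability at least $1-\delta$ over $Y|X$,*

$$\sup_{\mathcal G}\big|R_\beta(\theta)-\mathbf E_{Y|X}R_\beta(\theta)\big|\le\sqrt{2\log(2/\delta)}\,\frac{CR}{\sqrt M}.$$

**Proof** Put $Z_i:=\beta_i\Psi(x_i,y_i)/m$ and $S:=\sum_i(Z_i-\mathbf E_{Y|X}Z_i)$. The difference equals $\langle S,\Lambda_\theta\rangle$, so the supremum is at most $C\|S\|$. Apply Theorem 4 with $r_i=|\beta_i|R/m$, for which $\sigma^2=R^2/M$. ∎

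The triangle inequality now gives the main result.

**Corollary 8** *Let Key Assumptions 1 and 2 hold, and let $\beta$ be determined by $X,X'$ with $\|D(\beta)\|\le\epsilon$. With probability at least $1-\delta$ over the training labels,*

$$\sup_{\mathcal G}\left|\frac1m\sum_{i=1}^m\beta_i\,l(x_i,y_i,\theta)-\mathbf E_{Y'|X'}\Big[\frac1{m'}\sum_{j=1}^{m'}l(x'_j,y'_j,\theta)\Big]\right|\le\sqrt{2\log(2/\delta)}\,\frac{CR}{\sqrt M}+C\epsilon .$$

## 5 A Toy Example

The factor $\sqrt2$ in Corollary 8 cannot be reduced. Let $\mathcal X$ be a single point, let the labels be fair signs, and take $l=\Psi=y$, $\Phi=1$ and $\beta_i=1$. Then $C=R=1$, $M=m$ and $\epsilon=0$, and the left side of the corollary is $|\frac1m\sum_iy_i|$.

Suppose the corollary held for all $m$ and $\delta$ with $c\sqrt{\log(2/\delta)}$ in place of $\sqrt{2\log(2/\delta)}$, where $c>0$. By the central limit theorem, a standard Gaussian $g$ would satisfy $\Pr\{|g|>c\sqrt{\log(2/\delta)}\}\le\delta$ for all $\delta$. Since $\log\Pr\{|g|>s\}\sim-s^2/2$ as $s\to\infty$, this forces $c\ge\sqrt2$.

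## 6 Discussion

The table lists the steps of each proof of the risk bound when written out in full, with McDiarmid's inequality given its usual martingale proof.

| Step | Original [4] | Via the norm [1, 13] | This paper |
|---|---|---|---|
| Cauchy–Schwarz | yes | yes | yes |
| Chord and two-point estimate | yes | yes | yes |
| Iteration and Markov's inequality | yes | yes | yes |
| Doob martingale and bounded differences | yes | yes | no |
| Separate second moment bound for the mean | yes | yes | no |
| Symmetrization | yes | no | no |

Apart from Cauchy–Schwarz, the steps that remain are those of Hoeffding's proof of the two-sided scalar inequality, which is itself the one-dimensional case of Theorem 4. Passing to feature space requires only the expansion of $\|w+Z\|^2$ and the convexity of $\cosh\sqrt v$.
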